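# Interval data minmax regret network problems: how far the $2^d$ bound can be improved

Claude

*Autonomous unpublished manuscript*

**Abstract**

Averbakh and Lebedev showed that an interval data minmax regret problem with $d$ uncertain edges can be solved by examining its $2^d$ extreme scenarios. We ask whether the base 2 can be lowered. For the undirected two-terminal minimum cut problem, we prove that a smaller base is possible if and only if it is possible for satisfiability of general Boolean circuits with $d$ inputs. Any superpolynomial saving would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. For spanning trees and shortest paths, the base can be lowered unconditionally. We solve the spanning tree problem with $O(1.99^d)$ scenarios, which need not be extreme, and the shortest path problem in time $(2-\varepsilon)^d$ times a polynomial, for an absolute constant $\varepsilon>0$. Both algorithms are deterministic and allow arbitrary nonnegative integer bounds.

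*Keywords:* Minmax regret optimization; Minimum cut; Spanning tree; Shortest path; Exact algorithms

## 1. Introduction

In an interval data network problem, the length of each edge is known only to lie between two given bounds. The minmax regret criterion asks for a solution whose excess over the optimum, in the worst scenario, is as small as possible.

Averbakh and Lebedev [4] proved that the spanning tree and shortest path problems are strongly NP-hard under this criterion (for trees, see also [3]). Aissi et al. [1] proved the same for two-terminal cuts. The midpoint scenario gives a 2-approximation [11], and recent inapproximability results appear in [13].

The positive result of [4] concerns the number $d$ of edges with nondegenerate intervals. By [4, Theorem 4], the minmax regret version of any minisum problem reduces to $O(2^d)$ problems without uncertainty. Other parameters were studied by Escoffier et al. [7]. We know of no improvement of the bound $2^d$ for trees, paths or cuts, and of no earlier evidence that the base 2 is necessary for any of them.

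We write $O^*(\cdot)$ to suppress factors polynomial in the length of the input, and we prove the following.

(1) Satisfiability of a Boolean circuit with $k$ inputs reduces in polynomial time to the minmax regret two-terminal cut problem with $d=k+2$. Hence, for every $c>1$, this problem is solvable in time $O^*(c^d)$ if and only if circuit satisfiability is solvable in time $O^*(c^k)$.

(2) The minmax regret spanning tree problem is solvable in time $O^*(1.99^d)$.

(3) The minmax regret shortest path problem with nonnegative lengths, directed or undirected, is solvable in time $O^*((2-\varepsilon)^d)$ for an absolute constant $\varepsilon>0$.

By (1), the general theorem of [4] is optimal unless exhaustive search can be beaten for arbitrary circuits. By (2) and (3), it is not optimal for either of the two problems studied there. We have not optimized the constants, and the $\varepsilon$ in (3) is very small. Section 6 gives simple limits on further progress and shows that (2) does not extend to matroids given by an optimization oracle.

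Lower bounds of this kind have usually been based on the Exponential Time Hypothesis or its strong form. Recent preprints refute these hypotheses (see [14,17]), and we use neither. To our knowledge, the new algorithms do not lower the base 2 for general circuits. Nor do we see how to derive (2) or (3) from them, since our lengths are unrestricted and the path problem contains Partition with $d-1$ numbers.

## 2. Preliminaries

Let $G=(V,E)$ be a network with $m$ edges, possibly parallel. Each edge $e$ has integer bounds $0\le c_e^-\le c_e^+$, written in binary, and $\delta_e=c_e^+-c_e^-$. A *scenario* $s$ assigns to each edge a length in $[c_e^-,c_e^+]$. For a vector $w$ and a set $X$, we write $w(X)=\sum_{e\in X}w_e$. Let $A$ be a nonempty family of feasible subsets of $E$, and let $F_s(X)$ be the length of $X$ under $s$.

**Problem OPT($s$).** Minimize $F_s(X)$ over $X\in A$.

**Problem ROB.** Minimize $Z(X)=\max_s\max_{Y\in A}(F_s(X)-F_s(Y))$ over $X\in A$.

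The optimal value of Problem ROB is denoted by $z^*$. Let $U=\{e:\delta_e>0\}$ and $d=|U|$. For $H\subseteq U$, put $\bar H=U\setminus H$. In the extreme scenario $s_H$, the edges of $H$ are *high* (at their upper bounds) and those of $\bar H$ are *low*. Let $g(H)$ be the optimal value of Problem OPT($s_H$). As noted in [4],

$$Z(X)=c^+(X)-g(X\cap U).\tag{1}$$

The next lemma is a form of [4, Lemma 2]. Define

$$\Phi(H)=\delta(H)+g(\bar H)-g(H).$$

**Lemma 1.** *We have $z^*=\min_{H\subseteq U}\Phi(H)$. If $H$ attains the minimum, every optimal solution to Problem OPT($s_{\bar H}$) is optimal for Problem ROB.*

**Proof.** If $X\in A$ and $H=X\cap U$, then $c^+(X)\ge\delta(H)+g(\bar H)$, so $Z(X)\ge\Phi(H)$ by (1). Conversely, let $H$ be arbitrary and let $X$ be optimal under $s_{\bar H}$. For all $s$ and $Y\in A$,

$$
\begin{aligned}
F_s(X)-F_s(Y)&\le c^-(X)-c^-(Y)+\delta(X\setminus Y)\\
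&\le [c^-(X)+\delta(X\cap\bar H)]+\delta(H)-[c^-(Y)+\delta(Y\cap H)]\le\Phi(H).\qquad\square
\end{aligned}
$$

In Sections 4 and 5 we assume that $d$ exceeds a sufficiently large constant. Otherwise all extreme scenarios can be examined.

## 3. The interval data minmax regret minimum cut problem

Here $G$ is undirected, $a$ and $b$ are two of its nodes, and $A$ consists of the edge sets of the $a$–$b$ cuts. We call the resulting problem **Problem ROB.CUT** and compare it with the following one.

**Problem P1** (Circuit satisfiability). Given a Boolean circuit $\Gamma$ with $k$ inputs, decide whether it accepts some input.

**Theorem 1.** *Problem P1 reduces in polynomial time to Problem ROB.CUT with $d=k+2$, where all uncertain edges are incident to $a$ and have the same interval. If $\Gamma$ is a formula in conjunctive normal form, all bounds are polynomial in the size of $\Gamma$.*

**Corollary.** *For every $c>1$, the following are equivalent:*

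(i) *Problem P1 is solvable in time $O^*(c^k)$;*

(ii) *Problem ROB.CUT is solvable in time $O^*(c^d)$;*

(iii) *Problem ROB is solvable in time $O^*(c^d)$ whenever Problem OPT($s$) is polynomially solvable.*

*Moreover, if Problem ROB.CUT is solvable in time $O^*(2^d/\varphi(d))$ for a superpolynomial function $\varphi$, then $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

We make a minimum cut evaluate a circuit by using geometrically decreasing lengths, an idea that goes back to Goldschlager et al. [8]. The large lengths would normally hide the output of the circuit. In the regret, however, they can be made to cancel.

A *majority circuit* has inputs $\sigma_1,\dots,\sigma_d\in\{-1,1\}$. Each gate has an odd number of incoming wires, possibly parallel, and takes the majority of their values. Inputs and gates are called nodes, and $\mathrm{val}_v(\sigma)$ is the value of node $v$. The *level* of $v$ is the largest number of wires on a path from an input to $v$.

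**Lemma 2.** *Consider a majority circuit with $d$ inputs, $W$ wires, largest level $D$, and an integer $\theta_v$ at each node. Put $K=1+W+\sum_v|\theta_v|$ and $M=K^{D+1}$. One can construct in polynomial time an instance of Problem ROB.CUT with $d$ uncertain edges, all bounds at most $2M$, and*

$$z^*=Md+\min_\sigma\sum_v\theta_v\,\mathrm{val}_v(\sigma).$$

**Proof.** The network consists of $a$, $b$, the nodes of the circuit, and the following edges:

- for each input $v$, an edge $(a,v)$ with interval $[0,2M]$ and an edge $(v,b)$ of length $M$;
- for each wire entering a gate of level $l$, an edge of length $K^{D+1-l}$ with the same ends;
- for each $v$ with $\theta_v\ne0$, a *test edge* of length $|\theta_v|$, joining $v$ to $a$ if $\theta_v>0$ and to $b$ otherwise.

Fix $H\subseteq U$. Let $\sigma_i=1$ if the uncertain edge at input $i$ belongs to $H$, and let $\sigma_i=-1$ otherwise. We claim that a minimum cut under $s_H$ puts $v$ on the side of $a$ exactly when $\mathrm{val}_v(\sigma)=1$.

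Suppose not, and move a misplaced node $v$ of smallest level $l$ to the other side. If $v$ is an input, this saves $M=K^{D+1}$ on its two edges of the first kind. If $v$ is a gate, its predecessors are correctly placed, so the move saves at least $K^{D+1-l}$ on its incoming wires. The other edges at $v$ have total length at most $WK^{D-l}+|\theta_v|<K^{D+1-l}$. The cut becomes shorter, which proves the claim.

Replacing $H$ by $\bar H$ negates the value of every node. Hence the minimum cuts under $s_H$ and $s_{\bar H}$ contain the same wires. The edges of the first kind contribute $M(d-|H|)-M|H|$ to $g(\bar H)-g(H)$, and the test edge at $v$ contributes $\theta_v\mathrm{val}_v(\sigma)$. Since $\delta(H)=2M|H|$, we obtain $\Phi(H)=Md+\sum_v\theta_v\mathrm{val}_v(\sigma)$. Now apply Lemma 1. $\square$

**Proof of Theorem 1.** Identify "true" with $1$ and "false" with $-1$. Add inputs $\sigma_{k+1}$ and $\sigma_{k+2}$, with intended values $1$ and $-1$. Given these values, the condition "at least $t$ of $p$ wires are true" is computed by one majority gate: add $|p-2t+1|$ wires, from $\sigma_{k+1}$ if $p-2t+1>0$ and from $\sigma_{k+2}$ otherwise. In particular, AND and OR gates are available.

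By De Morgan's laws, we may assume that $\Gamma$ has negations only at its inputs. We remove them by the method of Berkowitz [5]. For $j=0,\dots,k$, let $\Gamma_j$ be a copy of $\Gamma$ in which the negation of input $i$ is replaced by "at least $j$ of the other $k-1$ inputs are true". Then $\Gamma_j$ agrees with $\Gamma$ when exactly $j$ inputs are true.

Let $T_j$ be the gate "at least $j$ of the $k$ inputs are true", and let $S_j=(\Gamma_j\wedge T_j)\vee T_{j+1}$. The difference $\mathrm{val}_{T_{j+1}}-\mathrm{val}_{S_j}$ equals $-2$ if exactly $j$ inputs are true and $\Gamma$ accepts. Otherwise it equals $0$.

Put $\theta=1$ at each $T_{j+1}$ and $\theta=-1$ at each $S_j$, for $j=0,\dots,k$. Put $\theta=-(k+2)$ at $\sigma_{k+1}$, $\theta=k+2$ at $\sigma_{k+2}$, and $\theta=0$ elsewhere. If the added inputs have their intended values, then $\sum_v\theta_v\mathrm{val}_v$ equals $-2k-6$ when $\Gamma$ accepts and $-2k-4$ when it rejects. For other values of the added inputs, the sum is at least $-2k-2$. By Lemma 2, $\Gamma$ is satisfiable if and only if $z^*=Md-2k-6$.

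For a formula in conjunctive normal form we have $D\le5$, so $M$ is polynomially bounded. $\square$

**Proof of the Corollary.** Clearly (iii) implies (ii), and (ii) implies (i) by Theorem 1. Assume (i). If Problem OPT($s$) is polynomially solvable, then for a given instance and integer $z$ we can build in polynomial time a circuit with $d$ inputs that tests whether $\Phi(H)\le z$. Binary search on $z$, followed by fixing the inputs one at a time, finds a minimizer of $\Phi$. Lemma 1 gives (iii).

Finally, Williams [19] proved that solving Problem P1 in time $O^*(2^k/\varphi(k))$, with $\varphi$ superpolynomial, implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$. Together with Theorem 1, this gives the last assertion. $\square$

## 4. The interval data minmax regret minimum spanning tree problem

Now $G$ is undirected and connected, and $A$ is the set of its spanning trees. This is **Problem ROB.TREE**.

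**Theorem 2.** *In time $O^*(1.99^d)$ one can construct $O(1.99^d)$ scenarios such that, under at least one of them, every minimum spanning tree is optimal for Problem ROB.TREE.*

Since (1) evaluates a tree in polynomial time, we obtain the following.

**Corollary.** *Problem ROB.TREE is solvable in time $O^*(1.99^d)$.*

Let $\ell(C)=g(\bar C)$ be the length of a minimum spanning tree when exactly the edges of $C\subseteq U$ are low. We first give a combinatorial description of $\ell$.

Give each edge of $U$ two private *terminals*. A *chain* is a sequence $\Pi_0,\dots,\Pi_{2d-1}$ of partitions of the $2d$ terminals, where $\Pi_0$ consists of singletons and *step* $i$ produces $\Pi_i$ by merging two blocks of $\Pi_{i-1}$. Let $G_i(C)$ be the multigraph on the blocks of $\Pi_i$ in which each $e\in C$ joins the blocks containing its terminals. Loops count as cycles. Let $r_i(C)$ be the rank of $G_i(C)$, that is, the size of a spanning forest.

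**Lemma 3.** *One can find in polynomial time a chain and numbers $\lambda_i\ge0$ such that*

$$\ell(\emptyset)-\ell(C)=\sum_i\lambda_ir_i(C)-c^-(C)\quad\text{for all }C\subseteq U.\tag{2}$$

**Proof.** Take $G$ with all edges at their upper bounds. For each $e=(u,v)\in U$, attach its terminals to $u$ and $v$, respectively, by pendant edges of length $c_e^-$. For each $e\in C$, also join its terminals by an edge of length $0$. Call this network $N_C$.

For $e\in C$, contracting the zero edge and then one of the two attaching edges leaves a copy of $e$ of length $c_e^-$. Hence a minimum spanning tree of $N_C$ has length $\ell(C)+2c^-(U)-c^-(C)$.

This length also equals $\sum_{t=0}^\infty(\kappa_t(C)-1)$, where $\kappa_t(C)$ counts the components of $N_C$ after all edges longer than $t$ are deleted. For $C=\emptyset$, these components partition the terminals. The partitions become coarser as $t$ grows, so they can be included in a chain. If $t$ gives the partition $\Pi_i$, then $\kappa_t(\emptyset)-\kappa_t(C)=r_i(C)$. For $i<2d-1$, let $\lambda_i$ be the number of such $t$. Since $r_{2d-1}=0$, we may put $\lambda_{2d-1}=0$. $\square$

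For $B\subseteq U$ and $e\in U$, let $w^B_e=\ell(B)-\ell(B\cup\{e\})$. This number lies in $[0,\delta_e]$, so the lengths $c_e^+-w_e^B$ define a scenario $s^B$. By (2), $-\ell$ is submodular. The standard linear bound for submodular functions [16] gives

$$\ell(C)\ge\ell(B\cup C)\ge\ell(B)-w^B(C).$$

Call $B$ *tight* for $C$ if $\ell(C)=\ell(B)-w^B(C)$. By (1), every spanning tree $X$ satisfies

$$Z(X)=c^+(X)-\ell(U\setminus X)\le F_{s^B}(X)+w^B(U)-\ell(B),$$

with equality if $B$ is tight for $U\setminus X$. Thus, if $X^*$ is optimal and $B$ is tight for $U\setminus X^*$, every minimum spanning tree under $s^B$ is optimal.

It therefore suffices to construct a small family that contains a tight set for every $C\subseteq U$. Each $C$ is tight for itself. We show that all but an exponentially small fraction of the sets $C$ have exponentially many tight sets.

Fix $C$. For $e\in C$, let $\tau(e)$ be the least $i$ for which $e$ lies on a cycle of $G_i(C)$. The edge then lies on a cycle for all larger $i$ as well. Let $q(C)$ be the number of distinct values of $\tau$.

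**Lemma 4.** *If $\tau$ is injective on $S\subseteq C$, then $B=C\setminus S$ is tight for $C$.*

**Proof.** We claim that the ends of each $e\in S$ are connected in $G_i(B)$ for all $i\ge\tau(e)$. Take a cycle through $e$ in $G_{\tau(e)}(C)$. Any other edge $e'\in S$ on it has $\tau(e')<\tau(e)$, so the claim follows by induction on $\tau(e)$.

The edges of $S$ with $\tau(e)>i$ are bridges of $G_i(C)$. Consequently, for every $i$,

$$r_i(C)-r_i(B)=|\{e\in S:\tau(e)>i\}|=\sum_{e\in S}\bigl(r_i(B\cup\{e\})-r_i(B)\bigr).$$

By (2), $\ell(B)-\ell(C)=w^B(S)=w^B(C)$. $\square$

Call the blocks of all partitions of the chain *clusters*. Any two clusters are nested or disjoint. Terminals of edges of $C$ are *$C$-terminals*. Two of them form a *pair* if they are the only $C$-terminals in some cluster. Distinct pairs are disjoint. Let $u(C)$ be the number of unpaired $C$-terminals, and let $p(C)$ be the number of pairs whose members belong to the same edge.

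**Lemma 5.** *We have $u(C)\le2q(C)$ and $p(C)\le q(C)$.*

**Proof.** Assume $C\neq\emptyset$. Call a step *proper* if both merged blocks contain $C$-terminals. There are $2|C|-1$ proper steps. Step $i$ lowers the rank by one if the merged blocks are connected in $G_{i-1}(C)$, in which case it is proper. Otherwise it preserves the rank. Since the rank falls from $|C|$ to $0$, exactly $|C|-1$ proper steps preserve it.

Call a proper step *simple* if one of the merged blocks contains just one $C$-terminal. Each $C$-terminal is such a sole terminal at exactly one proper step, and two terminals share this step exactly when they form a pair. So there are $|C|+u(C)/2$ simple steps, and more than $u(C)/2$ of them lower the rank.

If a simple step $i$ lowers the rank, the edge $e$ of the sole terminal is pendant in $G_{i-1}(C)$ and lies on a cycle of $G_i(C)$. Hence $\tau(e)=i$, which proves the first inequality.

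If the terminals of $e$ form a pair, then $\tau(e)$ is the step that merges them. Different pairs are merged at different steps, which proves the second inequality. $\square$

**Lemma 6.** *For $\alpha>0$, there are at most $2\cdot1.968^d(40/9)^{\alpha d}$ sets $C$ with $q(C)\le\alpha d$. They can be listed in time $O^*(1.968^d(40/9)^{\alpha d})$.*

**Proof.** We describe a decision tree for $C$. To *read* an edge means to ask whether it belongs to $C$. Some $C$-terminals will be *retired* along the way. A terminal is *known* if its edge has been read and belongs to $C$, and the terminal has not been retired. A terminal is *live* if it is known or its edge is unread.

While at least three terminals are live, perform the following round.

1. Choose, by a fixed rule, a minimal cluster $K$ with at least three live terminals. By minimality it has three or four.
2. Read all unread edges that have a terminal in $K$.
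3. Let $k$ be the number of terminals of $K$ that are still live. If $k\ge2$, retire them.

The *weight* of the round is $1/2$ if $k=3$. It is $9/10$ if $k=2$ and the two terminals belong to one edge. Otherwise it is $1$. Each round removes at least two live terminals, so there are at most $d$ rounds. At the end, at most one edge is unread.

**Observation 1.** *The product of the weights of all rounds is at least $(9/40)^{q(C)}$.*

Consider the first round that retires a member $x$ of a pair $\{x,x'\}$. Its cluster $K$ contains $x$ and another $C$-terminal, and $K$ is nested with the cluster defining the pair. Hence $x'\in K$, and $x'$ is retired in the same round.

It follows that a round of weight $1/2$ retires an unpaired terminal. A round of weight $9/10$ retires either two unpaired terminals or a pair counted by $p(C)$. The product is therefore at least $2^{-u(C)}(9/10)^{p(C)}$, and Lemma 5 gives the observation.

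Put $\gamma=1.968$ and $\omega=1.0085$. The *potential* of a state with $x$ unread edges and $y$ known terminals is $\gamma^x\omega^y$ times the product of the weights so far.

**Observation 2.** *The potentials of the outcomes of a round sum to at most the potential before the round.*

Suppose that $j_1$ unread edges have exactly one terminal in $K$ and $j_2$ have both, and put $j=j_1+j_2$. Let $\Delta$ be the change in the number of known terminals. Let $\Sigma$ be the sum, over the $2^j$ outcomes, of the weight times $\omega^\Delta$. We must show that $\Sigma\le\gamma^j$.

- If $j=0$, there is one outcome and $\Delta<0$.
- If $K$ has three live terminals and $j_1=3$, then $k=0,1,2,3$ gives $\Delta=0,2,2,3$, respectively. So $\Sigma=1+6\omega^2+\omega^3/2<7.62<\gamma^3$.
- If $K$ has four live terminals and $(j_1,j_2)=(0,1)$, both outcomes have $\Delta=-2$. So $\Sigma\le2\omega^{-2}<\gamma$.
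- If $(j_1,j_2)=(0,2)$, then $\Delta=0$ and two of the four outcomes have weight $9/10$. So $\Sigma=3.8<\gamma^2$.

In the remaining cases, at least a quarter of the outcomes have $k=3$. Indeed, with three live terminals we have $j\le2$, and one outcome has $k=3$. With four live terminals and $j_1=1,2,3,4$, we have $j\le2,3,3,4$, respectively, and at least $j_1$ outcomes have $k=3$. Furthermore, $\Delta\le2$ if $k=1$, and $\Delta\le j_1\le4$ otherwise. Hence

$$\Sigma\le\tfrac78\,\omega^4\,2^j<0.91\cdot2^j<(\gamma/2)^4\,2^j\le\gamma^j.$$

This proves Observation 2.

Now explore the decision tree, discarding a state as soon as its product of weights falls below $(9/40)^{\alpha d}$. By Observation 1, no set with $q(C)\le\alpha d$ is lost. The initial potential is $\gamma^d$, and each retained state has potential at least $(9/40)^{\alpha d}$. By Observation 2, at most $\gamma^d(40/9)^{\alpha d}$ states are retained at any one depth, and the same bound holds for the set of all retained final states. Each final state has at most two completions. $\square$

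**Proof of Theorem 2.** A family of subsets of $U$ is *$k$-universal* if its intersections with any $k$-element set $R\subseteq U$ include all subsets of $R$. Naor et al. [15] construct such a family deterministically, with size and running time at most $2^kk^{O(\log k)}d^{O(1)}$.

Let $\alpha=0.0073$ and $k=d-\lceil\alpha d\rceil$. Take a $k$-universal family together with the sets listed in Lemma 6. Since

$$2^{1-\alpha}<1.99\quad\text{and}\quad1.968\,(40/9)^\alpha<1.99,$$

the size and the running time are as claimed.

If $q(C)\le\alpha d$, our family contains $C$ itself. Otherwise, choose $S\subseteq C$ of size $\lceil\alpha d\rceil$ on which $\tau$ is injective. The universal family contains a set $B$ that agrees with $C$ outside $S$. Then $B=C\setminus S'$ for some $S'\subseteq S$, so $B$ is tight for $C$ by Lemma 4. The scenarios $s^B$, for $B$ in our family, therefore have the required property. $\square$

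## 5. The interval data minmax regret shortest path problem

In **Problem ROB.PATH**, the network is directed or undirected, and $A$ is the set of simple paths from $a$ to $b$.

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that Problem ROB.PATH is solvable in time $O^*((2-\varepsilon)^d)$.*

We need one auxiliary problem.

**Problem P2** (Vector domination). Given two lists of at most $N$ vectors of dimension at most $5\log_2N$, decide whether some vector of the first list is coordinatewise at most some vector of the second.

Problem P2 can be solved deterministically with $O(N^{2-\varepsilon_0})$ operations, for a constant $0<\varepsilon_0<1$ [6,9]. Impagliazzo et al. [9] applied this to 0–1 programs by splitting the variables into two halves. Our difficulty is that the right split depends on the scenario. We show that, apart from a short list of exceptional scenarios, only a few splits matter.

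We may assume that every node is reachable from $a$ and can reach $b$. We may also assume that all $c_e^-$ are positive. To arrange this, multiply all bounds by $2m+1$ and add $1$. The new regret of a path $X$ differs from $(2m+1)Z(X)$ by at most $m$, so an optimal path of the new instance is optimal for the original one.

Let $\mathrm{dist}_H$ denote distance under $s_H$, and put $h=\lfloor d/2\rfloor$. For an $h$-element set $Q\subseteq U$, let $V(Q)$ consist of $a$ and the ends of the edges of $Q$. Thus $|V(Q)|\le d+1$. Define

$$g_{Q,v}(H)=\mathrm{dist}_{H\cup\bar Q}(a,v)+\mathrm{dist}_{H\cup Q}(v,b).\tag{3}$$

The first term depends only on $H\cap Q$, and the second only on $H\cap\bar Q$. Clearly $g_{Q,v}(H)\ge g(H)$.

The *key* of $e=(u,v)\in U$ is $\mathrm{dist}_H(a,u)+c_e^-/2$. For an undirected edge, $u$ is the end nearer to $a$. The *forward search* reads $h$ edges of $U$ one at a time, learning for each whether it belongs to $H$. Before each reading it computes *tentative keys*, by treating all unread edges as high. It then reads the unread edge of smallest tentative key, breaking ties by index.

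Let $Q(H)$ be the set of edges read, and call $(Q(H),H\cap Q(H))$ the *forward record*. There are $2^h$ forward records, and they can be tabulated in time $O^*(2^h)$.

**Lemma 7.** *There is a number $\rho$, depending on $H$, such that the keys in $Q(H)$ are at most $\rho$ and all other keys are at least $\rho$. Moreover, for $Q=Q(H)$,*

$$g(H)=\min_{v\in V(Q)}g_{Q,v}(H).\tag{4}$$

**Proof.** At any moment, let $\rho_0$ be the smallest tentative key of an unread edge. Suppose that an unread edge $(u,v)$ has key less than $\rho_0$. Then a shortest $a$–$u$ path under $s_H$ contains an unread edge. The first such edge has tentative key at most $\mathrm{dist}_H(a,u)<\rho_0$, a contradiction. Since keys never exceed tentative keys, the search always reads an unread edge of smallest key. This proves the first assertion.

Since all $c_e^-$ are positive, the keys increase strictly along a shortest $a$–$b$ path under $s_H$. On this path, the edges of $Q$ therefore precede those of $\bar Q$. Equality in (4) is attained at the end of the last edge of $Q$ on the path, or at $a$ if there is none. $\square$

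The *backward search* is the same procedure, started at $b$ in the reversed network. It gives a set $Q'(H)$, a backward record, and a number $\rho'$. Put

$$I=Q(H)\cap Q'(H),\qquad J=U\setminus(Q(H)\cup Q'(H)).$$

Note that $|J|-|I|=d-2h\in\{0,1\}$. Call $H$ *regular* if at least one of $I$ and $J$ is, apart from at most one edge, contained in $H$ or contained in $\bar H$.

**Lemma 8.** *If $H^*$ is an inclusion-minimal minimizer of $\Phi$, then $H^*$ and $\bar H^*$ are regular.*

**Proof.** For $e\in H^*$,

$$0<\Phi(H^*\setminus\{e\})-\Phi(H^*)=-\delta_e+[g(\bar H^*\cup\{e\})-g(\bar H^*)]+[g(H^*)-g(H^*\setminus\{e\})].$$

Each bracket is at most $\delta_e$, so both are positive.

Let $H\in\{H^*,\bar H^*\}$. A low edge in $I$ gives an $a$–$b$ walk of length at most $\rho+\rho'$. Thus, if $\rho+\rho'<g(H)$, then $I\subseteq H$ and we are done.

Suppose that $\rho+\rho'\ge g(H)$. It suffices to show that $|J\cap H^*|\le1$. Let $e\in J\cap H^*$. For each direction $(u,v)$ in which $e$ can be traversed,

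$$\mathrm{dist}_H(a,u)+c_e^-/2\ge\rho,\qquad c_e^-/2+\mathrm{dist}_H(v,b)\ge\rho'.\tag{5}$$

If $H=H^*$, then (5) shows that lowering $e$ creates no path shorter than $g(H)$. This contradicts the positivity of the second bracket.

If $H=\bar H^*$, then $e$ is low, and it lies on every shortest path because the first bracket is positive. For the direction used by such a path, the left sides in (5) sum to $g(H)$. Both inequalities are therefore equalities, and $e$ has key $\rho$. At most one edge of a shortest path has this key. $\square$

Put $\beta=\varepsilon_0/12$. Call a set $Q$ *frequent* if it is the set read in at least $2^{h-\beta d}$ forward records. There are at most $2^{\beta d}$ frequent sets.

**Lemma 9.** *For some constant $\varepsilon_1>0$, one can construct in time $O^*(2^{(1-\varepsilon_1)d})$ a list containing every regular $H$ for which $Q(H)$ is not frequent.*

**Proof.** Let $\eta>0$ be a small constant. For $R\subseteq U$, put $\sigma(R)=|R\cap H|-|R\setminus H|$. Call $H$ *biased* if $|\sigma(R)|>\eta d$ for one of the four sets $R=Q(H)$, $Q'(H)$, $Q(H)\cup Q'(H)$, $U$.

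For each of the four choices, there is a polynomial procedure that reads every edge of $U$ exactly once, beginning with those of $R$. It runs the relevant searches, reusing earlier answers, and then reads the remaining edges. The answers give a bijection between the sets $H$ and the strings in $\{-1,1\}^d$, computable in both directions in polynomial time.

By Hoeffding's inequality, at most $2d\cdot2^d\exp(-\eta^2d/2)$ strings have a prefix whose sum exceeds $\eta d$ in absolute value. We generate these strings by choosing the length and the sum of the prefix. This lists all biased sets.

Now let $H$ be regular and not biased. By inclusion–exclusion, $|\sigma(I)|\le3\eta d$ and $|\sigma(J)|\le2\eta d$. By regularity, one of $I,J$ has at most $3\eta d+2$ elements. Hence both have at most $4\eta d$ elements.

To list such sets $H$, choose the backward record and then the sets $I$ and $J$. These choices determine $Q(H)$. If it is not frequent, choose from the table one of its fewer than $2^{h-\beta d}$ forward records, and finally choose $H\cap J$. This determines $H$. With $\mathcal H$ denoting the binary entropy function, the number of choices is at most

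$$2^h\cdot2^{2\mathcal H(4\eta)d}\cdot2^{h-\beta d}\cdot2^{4\eta d}.$$

For sufficiently small $\eta$, this is at most $2^{(1-\beta/2)d}$. $\square$

The next lemma handles a fixed pair of splits. Restricting attention to two sets of variables that are separated by both splits is a device from the study of branching programs [2].

**Lemma 10.** *Let $P,Q\subseteq U$ have $h$ elements each, and let $w\in V(P)$. In time $O^*(2^{(1-\varepsilon_0/4)d})$ one can minimize*

$$\Psi(H)=\delta(H)+g_{P,w}(\bar H)-g(H)$$

*over all $H$ with $Q(H)=Q$.*

**Proof.** Let $k=\lfloor d/4\rfloor$. If $|P\cap Q|\ge k$, then also $|\bar P\cap\bar Q|\ge k$. Otherwise $|Q\setminus P|=|P\setminus Q|\ge k$. In either case there are $k$-element sets $R_1\subseteq Q$ and $R_2\subseteq\bar Q$, one contained in $P$ and the other in $\bar P$.

Fix $H$ outside $R_1\cup R_2$, in each of the $2^{d-2k}$ possible ways, and write $H_i=H\cap R_i$. Whether $Q(H)=Q$ depends only on $H\cap Q$, and hence only on $H_1$. Discard the sets $H_1$ that fail this test.

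Each distance in (3), whether it occurs in $g_{P,w}(\bar H)$ or in $g_{Q,v}(H)$, depends on only one of $H_1,H_2$. By (4),

$$\Psi(H)=\max_{v\in V(Q)}\bigl(x_v(H_1)+y_v(H_2)\bigr),$$

where the integers $x_v(H_1)$ and $y_v(H_2)$ are computable in polynomial time.

Thus $\Psi(H)\le z$ means that $x_v(H_1)\le z-y_v(H_2)$ for all $v$. Deciding whether such $H_1,H_2$ exist is an instance of Problem P2 with $N=2^k$ and dimension at most $d+1\le5k$. Binary search finds the least feasible $z$, and repeated halving of the lists finds a minimizer. The total time is $O^*(2^{d-2k}\,2^{(2-\varepsilon_0)k})$. $\square$

**Proof of Theorem 3.** Evaluate $\Phi$ on the sets listed in Lemma 9 and on their complements. Also evaluate it on the minimizers given by Lemma 10, for all frequent $P,Q$ and all $w\in V(P)$. This takes time

$$O^*\bigl(2^{(1-\varepsilon_1)d}+2^{2\beta d}\,2^{(1-\varepsilon_0/4)d}\bigr)=O^*\bigl(2^{(1-\varepsilon_1)d}+2^{(1-\varepsilon_0/12)d}\bigr).$$

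Let $H^*$ be as in Lemma 8, and put $Q=Q(H^*)$ and $P=Q(\bar H^*)$. If $P$ or $Q$ is not frequent, then $H^*$ has been examined. Otherwise, (4) gives a node $w\in V(P)$ for which $\Psi(H^*)=\Phi(H^*)$. Since $\Psi\ge\Phi$ everywhere, the set returned for $P,Q,w$ minimizes $\Phi$. In both cases Lemma 1 yields an optimal path. $\square$

## 6. Some limits for trees and paths

The following remarks are simple variants of known arguments.

**Remark 1.** Theorem 2 needs more than the matroid property, as a hidden-set argument in the style of [10] shows. Let $d=2k\ge4$, and give each of $d$ elements the interval $[0,1]$. For a $k$-element set $S$, all other $k$-element sets are the bases of a matroid $M_S$. In $M_S$, the complement of $S$ has regret $k-1$, and every other base has regret $k$.

Suppose that a deterministic algorithm accesses the matroid only through a solver for Problem OPT($s$). Answer each call with $k$ cheapest elements. After fewer than $\binom dk-1$ calls, two sets $S,S'$ have never been returned. All answers are then valid for both $M_S$ and $M_{S'}$, whose unique optimal solutions differ. Hence $\Omega(2^d/\sqrt d)$ calls are necessary.

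**Remark 2.** The best base for Problem ROB.PATH is at least the best base for Partition (compare [12]). Given positive integers $p_1,\dots,p_k$ with sum $2T$, join $a$ to $b$ by a series of $k$ pairs of parallel edges. The $i$th pair has intervals $[0,3p_i]$ and $[2p_i,2p_i]$. Add an edge $(a,b)$ with interval $[2T,4T]$, so that $d=k+1$.

The added edge has regret $4T$. Any other path has regret $4T+x-\min\{2x,2T\}=3T+|x-T|$, where $x$ is the sum of the $p_i$ over its uncertain edges. So $z^*=3T$ exactly when a partition exists.

**Remark 3.** The reduction for trees in [4] can be made linear in size. Given a graph with $\mu$ edges and no isolated nodes, take a path on $2\mu$ nodes and double its edges. Assign two private nodes of this path to each edge of the graph. For every node $v$ of the graph, add a node $w_v$ adjacent to the path nodes assigned to the edges at $v$. Give all edges the interval $[0,1]$. Then $d<8\mu$.

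Removing a spanning tree leaves the doubled path connected. A set of nodes $w_v$ can be isolated in this way exactly when their stars form a forest, that is, when the nodes $v$ are independent. By [4, Statement 3], the independence number equals $n-1-z^*$, where $n$ is the number of nodes of the network.

Standard reductions turn a CNF formula of length $L$ into an independent set instance with $O(L)$ edges, and into a Partition instance with $O(L)$ numbers. The Satisfiability Hypothesis [14,18] states that such formulas cannot be decided in time $O(2^{L^{1-\varepsilon}})$ for any $\varepsilon>0$. Under this hypothesis, neither Problem ROB.TREE nor Problem ROB.PATH is solvable in time $O^*(2^{d^{1-\varepsilon}})$. We do not know whether either is solvable in time $O^*(2^{o(d)})$.
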